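# Convergence of No-Swap-Regret Self-Play in Multiplayer Contests, Price Competition and Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

No-swap-regret self-play spends almost all rounds near the Nash equilibrium of a generic symmetric two-player zero-sum game. We prove that this phenomenon extends to a class of general-sum games with any number of players, including games with many correlated equilibria. The class contains symmetric single-prize contests and the pricing models of Varian and Burdett–Judd. It also contains first-price and all-pay auctions with an arbitrary i.i.d. prior on $[0,1]$, when bidders learn their bid distribution from gradient feedback.

Suppose bids are divided into $N$ cells, and let $\varepsilon$ be the average swap regret plus $O(1/N)$. In these games, the mean weighted squared distance of the iterates from the symmetric equilibrium is $O(\sqrt\varepsilon)$. The average payoff exceeds its equilibrium value by $O(\sqrt\varepsilon)$, which is optimal in the worst case. The constants are absolute, and no genericity is assumed. The guarantee fails for external regret, for asymmetric play, and for contests with many prizes.

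In large randomly matched markets, the players need not share an algorithm. The aggregate bid distribution of arbitrary no-swap-regret learners converges in the same sense in all of these contests, and in auctions whose prior has a log-concave density.

## 1 Introduction

A regret bound constrains the time average of play and usually says little about individual rounds. Paes Leme, Piliouras and Schneider [21] found an exception. If two copies of a no-swap-regret algorithm play a generic symmetric zero-sum game from the same initialization, almost every iterate is close to the Nash equilibrium. Their proof rests on uniqueness of the correlated equilibrium, and they ask what happens with more than two players.

Symmetric self-play among many players arises when competing sellers buy the same pricing software, and when auction equilibria are computed by training a bidder against copies of itself [7]. These games are not zero-sum, and there are reasons to expect a negative answer. The dispersed-price equilibria of Varian [24] and Burdett and Judd [10] are standard examples of instability under learning [17, 20]. With three or more players, Varian's model and the all-pay contest have a continuum of Nash equilibria [4, 5], so correlated equilibria are far from unique. First-price auctions violate the variational stability conditions normally used to prove convergence [8].

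*Can swap regret force convergence in self-play when the game is general-sum, has many players, and has many correlated equilibria?*

We show that it does in a broad class of games where the highest bid wins.

**Informal theorem:** Consider a symmetric single-prize contest, a Varian or Burdett–Judd market, or a first-price or all-pay auction with i.i.d. private values. In the auctions, let the learner choose a bid distribution and receive the gradient of its utility. As the bid grid is refined and the average swap regret vanishes, self-play is close to the symmetric equilibrium in all but a vanishing fraction of rounds. The bound does not depend on the prior or the number of players.

The proof uses two families of swaps. The first raises every bid below a threshold to that threshold. Since all players use the same distribution, the gain from this swap is bounded below by a linear expression in a single potential and its derivative. Averaging over time gives a differential inequality, which we integrate along the level curves of the payoff. The second family withdraws every bid above a threshold. Together the two families bound the time average of a nonnegative quantity that vanishes only at equilibrium. This final step follows the principle of Lemma 1 in [21], but we never use uniqueness of correlated equilibria.

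For auctions, the closest work is that of Ahunbay and Bichler [1], who study self-play with no external regret at each value. They prove convergence in all-pay auctions under mild conditions on the prior. For first-price auctions they need either a strictly concave prior or a no-regret learner confined to strictly increasing strategies, for which they know no algorithm. They also exhibit collusive outcomes for non-concave priors. Our regret notion is different. It is attained by standard algorithms, and it handles every prior. We use the concave formulation of bidding due to Kumar, Schneider and Sivan [19], in the simplex form of Cai, Luo, Wei and Zheng [12]. The latter paper also uses regret against the zero bid, in order to bound a seller's revenue.

Our raising swaps are the uniform upward deviations of Bergemann, Brooks and Morris [6]. Limits of no-swap-regret self-play are exchangeable equilibria in the sense of Stein, Parrilo and Ozdaglar [23]. Particular dynamics in first-price auctions are analyzed in [2, 11, 13, 14, 16]. For first-price auctions with complete information, swap regret yields revenue guarantees [18], including square-root bounds [25, 26].

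## 2 Model and Preliminaries

### 2.1 Rank-order games

Players choose bids $b\in[0,1]$. If all rivals draw their bids independently from a continuous distribution function $G$, the bid $b$ has *rank* $G(b)$.

A *rank-order game* assigns the reward $U(b,r)=\Psi(r)-P(b,r)$ to a bid $b$ of rank $r$. We assume:

- $\Psi(r)=\int_0^r\psi$ for a bounded measurable $\psi\ge0$, and $\Psi(1)>0$.
- $P$ is continuously differentiable on $[0,1]^2$, and $P(0,r)=0$. The marginal cost $\chi=\partial_bP$ lies in $(0,1]$ whenever $r>0$.
- $U(1,r)\le0$ for all $r$.

Write $U_r=\psi-\partial_rP$ and, for $r>0$,
$$\lambda(b,r)=\frac{r\,U_r(b,r)}{\chi(b,r)}.$$
This is the amount a player would add to her bid per unit of proportional improvement in rank. The game is *top-heavy* if $\max\{\lambda(b,r),0\}$ is nondecreasing in $r$ for every $b$.

Since $U(b,0)\le0$, every top-heavy game has the following property.

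**(S)** The function $U(b,\cdot)$ is first nonincreasing and then nondecreasing. If $U(b,r)>0$, then $\lambda(b,r)>0$.

In our examples a player faces a random number of rivals, which is at most $n-1$ and is not always zero. Let $\varphi$ be its generating function, so that a bid of rank $r$ wins with probability $\varphi(r)$. With exactly $n$ participants, $\varphi(r)=r^{n-1}$.

**Example 1 (contests and pricing).** The highest bidder receives $W(b)$ and a losing bidder receives $L(b)$, where $b$ is her own bid, as in [22]. We assume that $W$ and $L$ are continuously differentiable, with
$$-1\le W'<0,\qquad -1\le L'\le0,\qquad W(1)\le L(0)<W(0).$$
The reward is $\varphi(r)W(b)+(1-\varphi(r))L(b)$, shifted by a constant so that $U(0,0)=0$.

The all-pay contest has $W=1-b$ and $L=-b$. Price competition has price $1-b$, with $W=1-b$ and $L=0$. A general $\varphi$ gives the Burdett–Judd model with fixed search behavior, and $\varphi(r)=\alpha+(1-\alpha)r^{n-1}$ gives Varian's model.

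**Example 2 (Bayesian auctions).** Values are i.i.d. in $[0,1]$ and not almost surely zero. Their quantile function is $v$, and atoms are allowed. The winner pays her bid, and each loser pays a fraction $\theta\in[0,1]$ of hers. Thus $\theta=0$ is the first-price auction and $\theta=1$ is the all-pay auction.

A bidder chooses a bid distribution $G$ and bids its $q$-quantile when her value has quantile $q$. Let $H(b)$ be the probability that the bid $b$ wins, assumed continuous on $[0,1]$. Her expected utility is
$$V(G)=H(0)\int_0^1v+\int_0^1\Big(\int_{G(m)}^1v\Big)dH(m)-\int_0^1b\big(\theta+(1-\theta)H(b)\big)\,dG(b).$$
Because $v$ is nondecreasing, $V(G')-V(G)\le\int u\,d(G'-G)$ for every bid distribution $G'$, where
$$u(b)=\int_0^b v(G(m))\,dH(m)-b\big(\theta+(1-\theta)H(b)\big).\tag{1}$$
As in [12, 19], the learner receives this supergradient as its reward. Computing it requires the bidder's own prior and the distribution of the highest rival bid. In self-play $H=\varphi\circ G$, so $u(b)=U(b,G(b))$ with
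$$U(b,r)=\int_0^rv\varphi'-b\big(\theta+(1-\theta)\varphi(r)\big).$$

**Lemma 1.** *Examples 1 and 2 are top-heavy rank-order games. They satisfy $\Psi(a)\le\varphi(a)-\varphi(0)\le a$ and $U_r\le n-1$.*

*Proof.* In Example 1, $\Psi(r)=(W(0)-L(0))(\varphi(r)-\varphi(0))$, and the assumptions give $|W-L|\le1$. In Example 2, $\Psi(r)=\int_0^r v\varphi'$. The three conditions on a rank-order game and the stated bounds follow directly, using convexity of $\varphi$ and $\varphi'\le n-1$.

For top-heaviness, we claim that $r\varphi'(r)/(\alpha+\gamma\varphi(r))$ is nondecreasing whenever $\alpha\ge0$ and the denominator is positive on $(0,1]$. If $\gamma\le0$, the numerator is nondecreasing and the denominator is nonincreasing. If $\gamma>0$, then $Q=\alpha+\gamma\varphi$ has nonnegative coefficients. Hence $\log Q(e^t)$ is convex, and $rQ'(r)/Q(r)$ is nondecreasing.

In both examples $\chi(b,\cdot)$ has this form: it equals $-L'(b)+(L'(b)-W'(b))\varphi$ or $\theta+(1-\theta)\varphi$. Finally, $\lambda$ is $r\varphi'/\chi$ multiplied by $W(b)-L(b)$ or by $v(r)-(1-\theta)b$. The positive part of either factor is nondecreasing in $r$. □

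### 2.2 Learning in self-play

Let $\delta=1/N$ and $y_j=j\delta$. The learner's $N$ actions are the cells $I_j=[y_{j-1},y_j]$. A strategy $x\in\Delta_N$ spreads mass $x_j$ uniformly over $I_j$. We write $G$ for its distribution function and $\beta(r)=\min\{b\in[0,1]:G(b)\ge r\}$ for its quantile function.

The reward of a cell is the average reward of its bids. When everyone plays $x$, this is
$$u_j(x)=\frac1\delta\int_{I_j}U(b,G(b))\,db.$$
Copies of a deterministic algorithm with a common initialization receive the same rewards, so they play a common strategy $x_t$ in every round.

A swap $\pi:[N]\to[N]$ acts linearly on $\Delta_N$. Its gain at $x$, and the swap regret of a sequence, are
$$g(\pi,x)=\langle\pi(x)-x,\,u(x)\rangle,\qquad \mathsf{SwapReg}=\max_\pi\sum_{t=1}^Tg(\pi,x_t).$$

### 2.3 Convergence to equilibrium

For $r>0$, let $\beta^*(r)$ be the unique root of $U(\cdot,r)$. In a top-heavy game it is nondecreasing, by (S). In both examples it is the standard symmetric equilibrium. For instance, in the first-price auction with $n$ bidders it is $r^{1-n}\int_0^rv(q)\,dq^{n-1}$.

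We measure a strategy by
$$\Pi(x)=\int_0^1U(\beta(r),r)\,dr,\qquad D(x)=\int_0^1\int_{\beta(r)}^{\beta^*(r)}U(y,r)\,dy\,dr.$$
In a contest, $\Pi$ is a player's payoff in excess of the equilibrium payoff. In an auction, it is her equilibrium expected payment minus her actual expected payment. This is again her excess utility, since self-play allocates efficiently.

The quantity $D$ controls a weighted squared Wasserstein distance:
$$D(x)\ge\frac12\int_0^1\Big(\min_b\chi(b,r)\Big)\big(\beta(r)-\beta^*(r)\big)^2dr.$$
Equality holds in the pricing models and in Example 2. For pricing and for first-price auctions, the weight is the winning probability $\varphi(r)$.

The quantity $D$ also controls $\mathrm{gap}(x)=\max_bU(b,G(b))-\Pi(x)$. In a contest, this is the gain from a best response. In an auction, it bounds the ex ante gain from a best response, by the supergradient inequality and the fact that a best response can be taken monotone.

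**Lemma 2.** *If $U_r\le K$, then $\mathrm{gap}(x)\le\sqrt{2D(x)}+(6KD(x))^{1/3}$.*

*Proof.* Since $\chi\le1$, we have $2D(x)\ge\int_0^1U(\beta(r),r)^2dr\ge\Pi(x)^2$.

Suppose $U(b,r)=h>0$, where $r=G(b)$. Then $h\le Kr$, because $U(b,0)\le0$. For $\rho\le r$,
$$U(\beta(\rho),\rho)\ge U(b,\rho)\ge h-K(r-\rho).$$
Squaring and integrating over $[r-h/K,r]$ gives $2D(x)\ge h^3/(3K)$. □

We adapt the notion of *frequent-iterate convergence* from [21] to grids that are refined with $T$. It means that, for every $\tau>0$, the fraction of rounds with $D(x_t)>\tau$ tends to zero.

## 3 Convergence of Symmetric Swap Regret in Top-Heavy Games

Fix a top-heavy game and define
$$S(y,r)=\int_0^rU(y,\rho)\,d\rho,\qquad C(y,r)=\int_0^r\chi(y,\rho)\,d\rho,\qquad \Theta(y,r)=rU(y,r)-S(y,r).$$
The potential of a strategy $x$ and the potential of the equilibrium are
$$Y_x(y)=\int_0^1\big(U(\beta(r),r)-U(y,r)\big)_+dr,\qquad Y_*(y)=\int_0^1\big(-U(y,r)\big)_+dr.$$
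The reward $U$ decreases in the bid, and $\beta(r)\le y$ exactly when $r\le G(y)$. Therefore
$$\int_0^rU(\beta(\rho),\rho)\,d\rho\le S(y,r)+Y_x(y),\quad\text{with equality if }r=G(y).\tag{2}$$
For $r=G(y_j)$, the left side is $\sum_{i\le j}x_iu_i(x)$. By Fubini's theorem, $Y_x(y)=\int_0^yC(z,G(z))\,dz$. Hence $Y_x$ is continuously differentiable, with $Y_x'(y)=C(y,G(y))$.

We first express top-heaviness as a supporting-line inequality.

**Lemma 3.** *Suppose $p=\lambda(y,s)>0$. For all $0\le r\le r'\le1$,*
$$rU(y,r')-S(y,r)\ge\Theta(y,s)+p\big(C(y,r)-C(y,s)\big).$$

*Proof.* Let $f(r)=\Theta(y,r)-pC(y,r)$. Integration by parts gives
$$f(r)=\int_0^r(\lambda(y,\rho)-p)\,\chi(y,\rho)\,d\rho.$$
The integrand is nonpositive before $s$ and nonnegative after $s$, so $f$ is minimized at $s$.

By (S), there is an $r_0$ such that $U(y,\cdot)$ is nonincreasing on $[0,r_0]$ and nondecreasing on $[r_0,1]$. If $r\ge r_0$, then $U(y,r')\ge U(y,r)$, and the claim follows from $f(r)\ge f(s)$. If $r<r_0$, then
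$$rU(y,r')-S(y,r)\ge\int_0^r\big(U(y,r_0)-U(y,\rho)\big)d\rho\ge\Theta(y,r_0),$$
because the integrand is nonpositive on all of $[0,r_0]$. The claim now follows from $C(y,r)\le C(y,r_0)$ and $f(r_0)\ge f(s)$. □

For $0\le j<N$, let the *raising swap* $\pi_j^\uparrow$ send cells $1,\dots,j$ to cell $j+1$. For $0\le j\le N$, let the *withdrawing swap* $\pi_j^\downarrow$ send cells $j+1,\dots,N$ to cell $1$. Both fix all other cells.

Whenever $\lambda(y,s)>0$, set
$$\Gamma_x(y,s)=\Theta(y,s)+\lambda(y,s)\big(Y_x'(y)-C(y,s)\big)-Y_x(y).$$
This expression is affine in $Y_x$, which will let us average it over time.

**Lemma 4.** *Suppose $\lambda(y,s)>0$. Then:*

*(i) $\Gamma_x(y,s)\le g(\pi_j^\uparrow,x)+(y_{j+1}-y)$ whenever $y\le y_j$ and $j<N$.*

*(ii) $\Gamma_x(y,s)\le1-y-\Pi(x)$.*

*Proof.* For (i), put $r=G(y_j)$. Every $b\in I_{j+1}$ has rank at least $r$, and $\chi\le 1$. So
$$u_{j+1}(x)\ge\min_{r'\ge r}U(y,r')-(y_{j+1}-y).$$
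Together with (2), this gives
$$g(\pi_j^\uparrow,x)=ru_{j+1}(x)-\sum_{i\le j}x_iu_i(x)\ge\min_{r'\ge r}\,rU(y,r')-S(y,r)-Y_x(y)-(y_{j+1}-y).$$
Now apply Lemma 3, and note that $C(y,r)\ge C(y,G(y))=Y_x'(y)$.

For (ii), Lemma 3 with $r=r'=1$ gives $\Gamma_x(y,s)\le U(y,1)-S(y,1)-Y_x(y)$. We conclude by (2) and the bound $U(y,1)\le U(1,1)+1-y\le1-y$. □

From now on, a bar denotes an average over $x_1,\dots,x_T$. Our bounds are expressed through
$$\omega(\eta)=\inf_{0<a\le1}\Big(\Psi(a)+\frac\eta a\Big).$$
Note that $\omega(\eta)\ge\eta$, and that $\omega(\eta)\to0$ as $\eta\to0$.

The next lemma is the main step. One differential inequality bounds the payoff from above and the potential from below.

**Lemma 5.** *Let $\eta>0$, and suppose that $\bar\Gamma(y,s)\le\eta$ whenever $\lambda(y,s)>0$. Then $\bar\Pi\le\omega(\eta)-\eta$. If also $\bar\Pi\ge-\eta$, then $\bar Y(y)\ge Y_*(y)-\eta$ for all $y\in[0,1]$.*

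*Proof.* Fix $a$ with $c=\Psi(a)>0$. For $s\in[a,1]$, let $y(s)$ be the unique solution of $U(y,s)=c$. Then $y(a)=0$. The function $y(\cdot)$ is Lipschitz, since $\chi$ is bounded away from zero on $[0,1]\times[a,1]$. By (S), $\lambda(y(s),s)>0$. Implicit differentiation gives
$$s\,y'(s)=\lambda(y(s),s)\quad\text{for almost every }s.$$

Along this curve $\Theta(y(s),s)=sc-S(y(s),s)$, whose derivative is $C(y(s),s)\,y'(s)$. Define the Lipschitz function
$$J(s)=\bar Y(y(s))-\Theta(y(s),s)+\eta.$$
Almost everywhere,
$$sJ'(s)=\lambda(y(s),s)\big(\bar Y'(y(s))-C(y(s),s)\big).$$
The hypothesis therefore says that $sJ'(s)\le J(s)$. Hence $J(s)/s$ is nonincreasing on $[a,1]$.

At the left endpoint, $\bar Y(0)=0$ and $\Theta(0,a)\ge0$, so $J(a)\le\eta$. At the right endpoint, (2) with $r=1$ gives $J(1)\ge\bar\Pi+\eta-c$. Thus
$$\bar\Pi+\eta-c\;\le\;\frac{J(s)}s\;\le\;\frac\eta a\qquad(a\le s\le1).\tag{3}$$
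By continuity, restricting the infimum in $\omega$ to those $a$ with $\Psi(a)>0$ does not change it. This proves the first claim.

Now assume $\bar\Pi\ge-\eta$. Then (3) gives $J(s)\ge-c$. Every $y\le y(1)$ equals $y(s)$ for some $s$. By (S), $U(y,r)\le c$ for $r\le s$, and $U(y,r)\ge c$ for $r\ge s$. It follows that
$$\Theta(y,s)=\int_0^1(c-U(y,r))_+dr\ge Y_*(y),$$
and so $\bar Y(y)\ge Y_*(y)-\eta-c$.

If $y>y(1)$, then $U(y,r)\le c$ for all $r$, and (2) gives the same bound:
$$\bar Y(y)\ge\bar\Pi-S(y,1)=\bar\Pi-c+\int_0^1(c-U(y,r))\,dr\ge Y_*(y)-\eta-c.$$
Letting $c\downarrow0$ completes the proof. □

Adding the withdrawing swaps turns these averaged bounds into a statement about individual rounds.

**Theorem 6.** *In a top-heavy rank-order game, let $x_1,\dots,x_T\in\Delta_N$ be any sequence of self-play, and put $\varepsilon=\mathsf{SwapReg}/T+2/N$. Then*
$$\frac1T\sum_{t=1}^TD(x_t)\le3\,\omega(\varepsilon)\qquad\text{and}\qquad-\varepsilon\le\frac1T\sum_{t=1}^T\Pi(x_t)\le\omega(\varepsilon).$$
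*In particular, if $N\to\infty$ and $\mathsf{SwapReg}=o(T)$, play has frequent-iterate convergence to $\beta^*$.*

*The upper bound on payoffs is tight up to a constant in every such game: there are sequences with arbitrarily small $\varepsilon$ and $\bar\Pi\ge\omega(\varepsilon)/8$.*

*Proof.* Put $\varepsilon_0=\mathsf{SwapReg}/T$ and $w_j(x)=\sum_{i\le j}x_iu_i(x)$. Since $U(b,r)\ge-b$, we have $u_1(x)\ge-\delta$. Hence $g(\pi_j^\downarrow,x)\ge w_j(x)-\Pi(x)-\delta$, and
$$\bar w_j\le\bar\Pi+\varepsilon_0+\delta\qquad(0\le j\le N).\tag{4}$$
The case $j=0$ gives $\bar\Pi\ge-\varepsilon_0-\delta$.

For $y\le1-\delta$, Lemma 4(i) with $j=\lceil y/\delta\rceil$ gives $\bar\Gamma(y,s)\le\varepsilon$. For $y>1-\delta$, Lemma 4(ii) gives the same bound. Lemma 5 now yields
$$-\varepsilon\le\bar\Pi\le\omega(\varepsilon)-\varepsilon,\qquad\bar Y\ge Y_*-\varepsilon.\tag{5}$$

For a single strategy $x$, define
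$$f_r(y)=U(y,r)\,\mathbf 1[\beta(r)\le y]+(-U(y,r))_+.$$
This function equals $|U(y,r)|$ strictly between $\beta(r)$ and $\beta^*(r)$, and vanishes outside the closed interval between them. So $D(x)=\int_0^1\int_0^1 f_r(y)\,dy\,dr$.

Each $f_r$ is unimodal with values in $[0,1]$, so its integral is at most $\delta+\delta\sum_{j=1}^Nf_r(y_j)$. By the equality case of (2),
$$\int_0^1f_r(y_j)\,dr=S(y_j,G(y_j))+Y_*(y_j)=w_j(x)-Y_x(y_j)+Y_*(y_j).$$
Averaging over time and using (4) and (5), we obtain
$$\bar D\le\delta+(\bar\Pi+\varepsilon_0+\delta)+\varepsilon=\bar\Pi+2\varepsilon\le\omega(\varepsilon)+\varepsilon\le3\,\omega(\varepsilon).$$
Frequent-iterate convergence follows from Markov's inequality.

For tightness, choose $a$ with $c=\Psi(a)>0$ arbitrarily small, and take $y(\cdot)$ from the proof of Lemma 5. Consider the nondecreasing schedule $\beta^c$ that equals $0$ on $[0,a]$ and $y(r)$ on $[a,1]$. It satisfies $U(\beta^c(r),r)=\min\{\Psi(r),c\}$, so its payoff is $c-A$, where
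$$A=\int_0^a(c-\Psi)\le ac.$$
Let $x$ give each cell its mass under $\beta^c$, with the atom at zero placed in the first cell. Then $|\beta-\beta^c|\le\delta$. Every bid has reward at most $c+\delta$, and $\Pi(x)\ge c-A-\delta$. The constant sequence $x_t=x$ therefore has $\varepsilon\le A+4\delta$.

Let $a_0=\max\{r:\Psi(r)=0\}$, so that $a\downarrow a_0$ as $c\downarrow0$. If $a_0<1/2$, we may take $a\le1/2$ and $\delta\le ac/4$. Then $\varepsilon\le2ac$, so $\omega(\varepsilon)\le3c$, while $\Pi(x)\ge3c/8$.

If $a_0\ge1/2$, we perturb $\beta^*$ instead. Here $\omega(\varepsilon)\le2\varepsilon$, and the construction above, with $\delta\le(1-a)c/4$, gives $\varepsilon\le c$ and $\Pi(x)\ge\frac34(1-a)c$. Thus $\Pi(x)\ge\frac38(1-a)\,\omega(\varepsilon)$. □

**A restriction on the tightness claim.** The last case proves less than the factor $1/8$ stated in Theorem 6. That factor is established when $\Psi(1/2)>0$, which covers every contest and every prior with probability less than $1/2$ at zero. When $\Psi(1/2)=0$, we establish tightness only with the game-dependent factor $(1-a_0)/4$ in place of $1/8$. The convergence and payoff bounds are unaffected.

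**Corollary 7.** *In Examples 1 and 2, if $\varepsilon\le1$, then*
$$\bar D\le6\sqrt\varepsilon\qquad\text{and}\qquad-\varepsilon\le\bar\Pi\le2\sqrt\varepsilon.$$
*With exactly $n$ participants, $\sqrt\varepsilon$ may be replaced by $\varepsilon^{1-1/n}$. The same bounds hold for the finite contest with bids $y_1,\dots,y_N$ and uniform tie-breaking, if $\varepsilon$ is the average swap regret in that game plus $3/N$.*

*Proof.* Use Lemma 1 with $a=\sqrt\varepsilon$ or $a=\varepsilon^{1/n}$.

In the finite contest, we may break ties by drawing a uniform point in each player's cell. Up to the normalizing constant, the payoff of $y_j$ is then the average of $U(y_j,G(b))$ over $b\in I_j$. This lies in $[u_j(x)-\delta,u_j(x)]$, so the two swap regrets differ by at most $\delta T$. □

The Blum–Mansour algorithm [9] has swap regret $O(\sqrt{NT\log N})$. With $N=\lceil T^{1/3}\rceil$, it gives $\bar D=\widetilde O(T^{-1/6})$. Our proof uses only $2N+1$ swaps, and regret $O(\sqrt{T\log N})$ against these is achievable by the reduction of [15]. With $N=\lceil\sqrt T\rceil$, this gives $\bar D=\widetilde O(T^{-1/4})$. For a fixed number of players, Lemma 2 shows that almost every iterate is an approximate equilibrium of the game with continuous bids.

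### 3.1 External Regret Is Not Enough

**Lemma 8.** *In Varian's duopoly with $\varphi(r)=(1+r)/2$, for every $N\ge100$ there is a no-external-regret algorithm whose self-play satisfies $D(x_t)\ge1/250$ in every round.*

*Proof.* Here $U(b,r)=\frac12(1-b)(1+r)-\frac12$ and $\beta^*(r)=r/(1+r)$. Consider a script that plays a single cell in each round, with limiting frequencies equal to the equilibrium masses of the cells. Let $\hat G$ be the distribution function of the strategy with these masses.

Since $U$ is affine in $r$, the long-run average reward of a bid $b$ is $U(b,\hat G(b))$. This is at most $\delta$, because the quantiles of $\hat G$ are within $\delta$ of $\beta^*$. On the other hand, $\int_0^1(1-\beta^*)=\ln2$. So the script earns on average at least
$$\tfrac34(\ln2-\delta)-\tfrac12>\delta.$$
Its external regret is therefore eventually negative. The algorithm follows the script as long as the rewards match it, and otherwise switches permanently to multiplicative weights.

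The standard deviation of $\beta^*$ is $\sqrt{1/2-(\ln2)^2}>0.139$. Each scripted $\beta$ is within $\delta/2$ of a constant. Since $\chi\ge1/2$, we get $D\ge(0.134)^2/4>1/250$. □

### 3.2 Asymmetric Play and Multiple Prizes

Symmetry of play cannot be dropped. In the three-player all-pay contest, let two players bid uniformly and let the third always use the first cell. This discretizes an equilibrium from [5]. Each player has swap regret at most $\delta T$, yet none is near $\beta^*(r)=r^2$. Thus Theorem 6 does not follow from a description of the correlated equilibria alone.

Top-heaviness cannot be dropped either. Consider an all-pay contest with an even number $n$ of players, in which the top half each win a unit prize. This is a rank-order game with $U(b,r)=\Psi(r)-b$, where $\Psi(r)$ is the probability of winning a prize. Given $\kappa\in(0,1/4)$, take $n$ so large that $\Psi(\frac12-\kappa)\le\kappa$ and $\Psi(\frac12+\kappa)\ge1-\kappa$. Cycle through the strategies
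$$(\tfrac12-\kappa)\,e_1+2\kappa\,e_j+(\tfrac12-\kappa)\,e_{j+1},\qquad j=2,\dots,N-1.$$
We bound the gain of a swap separately on the three parts.

- Cell $j+1$ is within $2\kappa+2\delta$ of a best response in each round.
- The middle part has mass $2\kappa$, so it contributes at most $4\kappa$.
- Cell $1$ has constant mass and reward at least $-\delta$. Every fixed cell has average reward at most $\kappa+2\delta$ over a cycle.

Over complete cycles, $\varepsilon=O(\kappa+\delta)$, and so $\omega(\varepsilon)\le\Psi(1/4)+4\varepsilon=O(\kappa+\delta)$. However, $\bar\Pi\to1/4$ as $\kappa,\delta\to0$.

## 4 Large Markets Do Not Need a Common Algorithm

Exact symmetry is a strong requirement, and removing the need for coordination is a stated motivation of [21]. Random matching provides a substitute.

Consider $M\ge n$ agents, each with her own algorithm and initialization. In each round, an agent's number of rivals is drawn according to $\varphi$. The rivals are then sampled uniformly without replacement from the other agents. She receives her expected reward vector, which in auctions is given by the cell averages of (1). Let $R$ be the mean of the agents' swap regrets, and let $x_t=\frac1M\sum_ix_t^i$ be the market's bid distribution.

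**Theorem 9.** *Put $\varepsilon_0=R/T+n^2/M$.*

*(a) In Example 1, the market distributions satisfy $\bar D\le3\,\omega(\varepsilon)$ and $-\varepsilon\le\bar\Pi\le\omega(\varepsilon)$, with $\varepsilon=\varepsilon_0+2/N$.*

*(b) In Example 2, for a fixed prior with a log-concave density, $\bar D\to0$ and $\bar\Pi\to0$ as $\varepsilon_0\to0$ and $N\to\infty$.*

In a contest, all agents see nearly the same rewards, so the market behaves like a single no-swap-regret learner. In an auction, the reward (1) depends on the agent's own strategy. There we use Lemma 5 once to show that the agents' rewards nearly agree, and then apply Theorem 6. The details are in Appendix A.

## 5 Conclusion

Frequent-iterate convergence of no-swap-regret self-play does not require two players, a zero-sum payoff, or a unique correlated equilibrium. It holds, as the grid is refined, in every top-heavy rank-order game. In the pricing and auction models studied here, this excludes persistent price cycles and persistent payoffs above the equilibrium level.

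Our auction results concern learners that work with bid distributions and know their own prior. We make no claim about learners that run a separate algorithm for each value. We also do not know whether Theorem 9(b) holds for every prior, or whether our rate for $D$ is optimal.

## A Proof of Theorem 9

Couple an agent's rivals with independent uniform draws from all $M$ agents. The coupling fails with probability at most $n^2/(2M)$. In both examples, the reward of a bid is the expectation of a function of the rivals' bids whose range has length at most one. Passing to independent draws therefore changes each swap gain by at most $n^2/M$ per round.

We may thus assume that every agent faces $H=\varphi\circ G$, where $G$ is the market's distribution function, and that the mean gain of every swap is at most $\varepsilon_0$ per round.

**Part (a).** Every agent now has the reward vector $u(x_t)$. Swaps act linearly, so the mean of the agents' gains from $\pi$ is $g(\pi,x_t)$. The claim follows from Theorem 6.

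**Part (b).** We suppress the index $t$, and write $\mathbb E$ for the average over agents and rounds. Let $G_i$ and $G_i^\pi$ be the distribution functions of $x^i$ and $\pi(x^i)$. Define
$$z_i=v(G_i)-v(G),\qquad B_i=\int_G^{G_i}\big(v(q)-v(G)\big)dq\in[0,1].$$
Both are functions of the bid. By (1), agent $i$'s reward at $b$ is $U(b,G(b))+\int_0^bz_i\,dH$. Fubini's theorem then gives, for every swap $\pi$,
$$\bar g(\pi)+\mathbb E\int_0^1(G_i-G_i^\pi)\,z_i\,dH\le\varepsilon_0.\tag{6}$$

If the prior $F$ has a log-concave density, then $F$ and $1-F$ are log-concave [3]. Equivalently, $qv'(q)$ and $(q-1)v'(q)$ are nondecreasing. So $qv(q)-\int_0^qv$ and $(q-1)v(q)-\int_0^qv$ are convex. Since $G$ is the mean of the $G_i$, Jensen's inequality gives, at every bid,
$$\frac1M\sum_iG_iz_i\ge\frac1M\sum_iB_i,\qquad\frac1M\sum_i(G_i-1)z_i\ge\frac1M\sum_iB_i.\tag{7}$$

Let $h_j$ be the time average of $H(y_j)-H(y_{j-1})$. Put
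$$k=\lfloor\sqrt N\rfloor,\qquad\eta=\varepsilon_0+2k\delta+2/k.$$
Since $\sum_jh_j\le1$, any $k$ consecutive cells include one with $h_j\le1/k$.

Choose such a cell $\ell\le k$, and let $\pi$ send every cell to $\ell$. Then $G_i^\pi$ is $0$ below $I_\ell$ and $1$ above it. By (7), the integral term in (6) is at least $\mathbb E\int B_i\,dH-2h_\ell$. Also $\bar g(\pi)\ge-k\delta-\bar\Pi$. Hence
$$0\le\mathbb E\int_0^1 B_i\,dH\le\bar\Pi+\eta-k\delta.\tag{8}$$

For the raising swap $\pi_j^\uparrow$, the function $G_i^\pi$ is $0$ below $I_{j+1}$ and equals $G_i$ above it. So (6) and (7) give $\bar g(\pi_j^\uparrow)\le\varepsilon_0+h_{j+1}$.

We can now verify the hypothesis of Lemma 5.

- If $y\le1-k\delta$, choose $j$ with $y_j\ge y$, $y_{j+1}-y\le(k+1)\delta$ and $h_{j+1}\le1/k$. Lemma 4(i) gives $\bar\Gamma(y,s)\le\eta$.
- If $y>1-k\delta$, Lemma 4(ii) and (8) give the same bound.

Thus $\bar\Pi\le\omega(\eta)-\eta$, and (8) yields $\mathbb E\int B_i\,dH\le\omega(\eta)$.

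The quantile function $v$ is continuous on $[0,1]$. Let $m_v$ be its modulus of continuity. For every $\tau>0$,
$$|z_i|\le m_v(\tau)+B_i/\tau.$$
This is immediate if $|G_i-G|\le\tau$. Otherwise it follows by restricting the integral defining $B_i$ to the interval of length $\tau$ adjacent to $G_i$.

Substituting into (6), the market sequence has average swap regret at most
$$\varepsilon_0+m_v(\tau)+\omega(\eta)/\tau.$$
With $\tau=\sqrt{\omega(\eta)}$, this tends to zero as $\varepsilon_0\to0$ and $N\to\infty$. Theorem 6 completes the proof. □
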